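# A structure theorem for random minimum weight problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(\mathcal F)$ be the least total weight of a member of a set family $\mathcal F$, where the weights are i.i.d. $(1/q)$th powers of exponential or uniform variables. Larsson Danielsson showed that $M(\mathcal F)$ is concentrated when almost complete members can be *patched* cheaply. We ask what $M(\mathcal F)$ looks like when it is not concentrated.

For $q\ge1$ and every family, we show that, up to a factor $1+\varepsilon$ and with probability at least $1-2\varepsilon$,
$$M(\mathcal F)\approx\min_{|G|\le K}\big(\text{weight of }G+\lambda(G)\big).$$
Here $K$ is bounded in terms of $q$ and $\varepsilon$, and $\lambda(G)$ is a deterministic quantile of the cost of patching $G$. A one-sided version holds for all $q>0$ and gives a necessary and sufficient condition for concentration. Our main tool also determines $\mathbb EM(\mathcal F)$, up to a factor depending only on $q$, through a weighted form of spread.

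## 1 Introduction

### 1.1 Minimum weight problems without concentration

Give the elements of a finite set $S$ i.i.d. positive weights $X_i$, and write $X_G=\sum_{i\in G}X_i$. For a non-empty family $\mathcal F$ of non-empty subsets of $S$, let
$$M=M(\mathcal F)=\min_{F\in\mathcal F}X_F .$$
With uniform weights, $M$ converges to a constant for spanning trees of $K_n$ [10] and for perfect matchings of $K_{n,n}$ [1]. Larsson Danielsson [16] found a general sufficient condition for concentration. Suppose the members of $\mathcal F$ have size at most $\ell$. It is then enough that every set lacking about $\sqrt\ell$ elements of a member can be completed, with high probability, at a cost much smaller than the median of $M$.

Some families are not concentrated. The cheapest triangle in $K_n$ has weight of order $1/n$ and a non-degenerate limit law [11]. The two behaviours can also be mixed. If we ask for a triangle and a disjoint matching with $\lfloor\sqrt n\rfloor$ edges, the matching adds an almost deterministic $1/n$ to the random cost of the triangle.

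In this example all the randomness of the optimum comes from boundedly many elements. *Is that the case for every family?* We show that it is, for exponential and uniform weights and their $(1/q)$th powers with $q\ge1$. We also identify the deterministic part. It is the patch cost of [16], applied to sets of bounded size instead of almost complete sets.

### 1.2 Earlier structure theorems

For first passage percolation with exponential weights, Aldous [2] showed that the passage time is concentrated exactly when no edge carries a fixed proportion of it. This detects a failure of concentration, but does not describe the optimum when it occurs.

The closest descriptions come from the theory of thresholds. Friedgut [8] proved that a monotone graph property with a coarse threshold is close to the property of containing one of a list of bounded graphs, and deduced that coarse thresholds lie at rational powers of $n$. Bourgain (appendix to [8]) and Hatami [13] obtained results without symmetry. Recently Liu and Meng [17] proved Friedgut's conjecture that every monotone Boolean function of bounded total influence is close to one with bounded minimal sets. The optimal bound on their size appears in [6].

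Our theorem is modelled on these, but has a different kind of conclusion. It approximates the value $M$ by an explicit formula, in which the randomness enters only through the sums $X_G$ and *every* set of size at most $K$ competes. This requires patches whose failure probability is exponentially small in $K$. Bounded influence does not provide such a failure probability, and the theorem itself is false for $q<1$ (section 5). We do not use any of the Boolean structure theorems.

We build instead on the work of Frankston, Kahn, Narayanan and Park [7, Theorem 1.7]. They showed that $\mathbb EM=O(\ell/\kappa)$ for uniform weights and a $\kappa$-spread family of sets of size at most $\ell$. This can be far from the truth when the optimum contains weights of different orders. We prove a version that is tight for every family, which gives a connection between spread and patchability of the kind asked for in [16]. Other weighted extensions of this circle of ideas concern the weight captured by a random set [19] and thresholds in non-uniform product measures [5].

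### 1.3 Notation

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $q$ unless we say otherwise. We put $\theta=\min(1,q)$. A sequence $M_n$ is *sharply concentrated* if $M_n/\mathbb EM_n\to1$ in probability.

## 2 Results

### 2.1 Patch costs

Following [16], a set $P$ is a *$G$-patch* if $G\cup P$ contains a member of $\mathcal F$, and $\operatorname{Patch}(G)$ is the least weight of a $G$-patch. It depends only on the weights outside $G$, and
$$\operatorname{Patch}(G)\le M\le X_G+\operatorname{Patch}(G).$$
The set $G$ is *$(\lambda,\delta)$-patchable* if $\mathbb P(\operatorname{Patch}(G)>\lambda)\le\delta$.

**Definition 2.1.** For $0<\delta<1$, let $\lambda_\delta(G)$ be the least $\lambda$ for which $G$ is $(\lambda,\delta)$-patchable, and let
$$M_{K,\delta}=\min_{G\subseteq S,\ |G|\le K}\big(X_G+\lambda_\delta(G)\big).$$

The numbers $\lambda_\delta(G)$ are not random, and $G=\emptyset$ is allowed.

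### 2.2 The weights

Throughout, $q>0$ is fixed and $X_i^q$ is either exponential with mean 1 or uniform on $(0,1)$. Thus $X_i=\varphi(T_i)$, where the $T_i$ are independent standard exponentials and $\varphi(t)$ is $t^{1/q}$ or $(1-e^{-t})^{1/q}$. In both cases, for $a\ge1\ge r>0$,
$$\varphi(t)\le t^{1/q},\qquad \varphi(at)\le a^{1/q}\varphi(t), \tag{1}$$
$$\mathbb P(X_i\le x)\le x^q,\qquad \mathbb P(X_i\le rx)\ge r^q\,\mathbb P(X_i\le x). \tag{2}$$

### 2.3 The structure theorem

**Theorem 2.2.** *Let $q\ge1$ and $0<\varepsilon<1/4$. There is a $K_0=K_0(q,\varepsilon)$ with the following property. For every family $\mathcal F$ there is an integer $1\le K\le K_0$ such that, with $\delta=e^{-K/\varepsilon}$,*
$$\mathbb P\Big(\frac{M}{1+\varepsilon}\le M_{K,\delta}\le(1+\varepsilon)M\Big)\ge1-2\varepsilon .$$

The harder inequality has a version for every $q$.

**Theorem 2.3.** *Let $q>0$ and $0<\varepsilon<1/4$. There is a $K_0=K_0(q,\varepsilon)$ such that for every family $\mathcal F$ there is an integer $1\le K\le K_0$ for which, with $\delta=\exp(-K^\theta/\varepsilon)$,*
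$$\mathbb P\big(M_{K,\delta}\le(1+\varepsilon)M\big)\ge1-\varepsilon .$$

This is enough to characterise sharp concentration by patchability.

**Theorem 2.4.** *Let $q>0$, let $\mathcal F_n$ be a sequence of families, and put $\mu_n=\mathbb EM(\mathcal F_n)$. The following are equivalent.*

1. *$M(\mathcal F_n)$ is not sharply concentrated.*
2. *There are constants $K$ and $c\in(0,1)$ and, for infinitely many $n$, a family $\mathcal G_n$ of sets of size at most $K$, such that $c\mu_n\le\mathbb EM(\mathcal G_n)\le\mu_n/c$ and every $G\in\mathcal G_n$ is $((1-c)\mu_n,1/2)$-patchable for $\mathcal F_n$.*

*The family $\mathcal G_n$ can be taken invariant under all permutations of the ground set that preserve $\mathcal F_n$.*

### 2.4 Spread and patchability

A random set $A\subseteq S$ is *$p$-spread* if $\mathbb P(G\subseteq A)\le p^{|G|}$ for all $G$. We let the parameter vary with the element and with the outcome.

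**Definition 2.5.** A *priced set* $(A,w)$ is a random set $A\subseteq S$ together with random prices $w_i>0$, $i\in A$. Its total price is $w(A)=\sum_{i\in A}w_i$. It is *spread* if, for all $G\subseteq S$ and all positive $(x_i)_{i\in G}$,
$$\mathbb P\big(G\subseteq A\text{ and }w_i\le x_i\text{ for all }i\in G\big)\le\prod_{i\in G}x_i^q .$$

By (2), any random set priced by the actual weights is spread, however it depends on them. This applies in particular to the optimal set. The next theorem says that this first moment constraint determines the order of the optimum.

**Theorem 2.6.** *Let $q>0$. For any family $\mathcal F$, let $\Phi(\mathcal F)$ be the infimum of $\mathbb Ew(A)$ over spread priced sets with $A\in\mathcal F$. Then*
$$\Phi(\mathcal F)\le\mathbb EM(\mathcal F)\le C\,\Phi(\mathcal F).$$

Constant prices and $q=1$ give the expectation bound of [7]. Applied to the family of $G$-patches, the theorem shows that $\mathbb E\operatorname{Patch}(G)$ is comparable to the least expected price of a spread $G$-patch.

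### 2.5 Proof strategy for theorem 2.3

By pigeonhole, there is a long range of scales that contributes little to the optimal weight. Call an element light, intermediate or heavy according as its weight lies below, in or above this range.

Resampling the light weights hardly changes $M$, so we freeze them at typical values. In the frozen problem, a multi-scale spread argument finds a bounded set $G$ such that all further non-light elements that are needed can be bought cheaply with fresh weights. This step loses a constant factor, but only on a quantity that was already small. Finally, a red-green split shows that a relevant set $G$ cannot be much cheaper to patch in the frozen problem than in the original one.

## 3 Applications

### 3.1 Symmetric families of graphs and hypergraphs

Fix $k\ge2$. Let $S$ be the set of $k$-subsets of $[n]$, and let $\mathcal F_n$ be invariant under permutations of $[n]$. Write $M(H)$ for the least weight of a copy of the $k$-graph $H$. Since $\lambda_\delta$ is invariant too,
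$$M_{K,\delta}=\min_{H:\ e(H)\le K}\big(M(H)+\lambda_\delta(H)\big).$$
So for $q\ge1$, theorem 2.2 reduces every symmetric problem to boundedly many small subgraph problems. For all $q$ we get an analogue of Friedgut's theorem on rational exponents.

**Corollary 3.1.** *Let $q>0$ and let $\mathcal F_n$ be invariant. If $M(\mathcal F_n)$ is not sharply concentrated, then along a subsequence $\mu_n=\Theta(n^{-\alpha/q})$ for some rational $\alpha>0$.*

*Proof.* Take invariant families $\mathcal G_n$ from theorem 2.4. Along a subsequence, $\mathcal G_n$ consists of the copies of a fixed finite list of non-empty $k$-graphs.

A fixed $H$ appears in the binomial random $k$-graph at the threshold $n^{-1/\rho(H)}$, where $\rho(H)=\max_{H'\subseteq H}e(H')/v(H')$. (See [14, Theorem 3.4]; the second moment proof is the same for all $k$.) Hence $M(\mathcal G_n)$ is of order $n^{-\alpha/q}$ in probability, where $\alpha$ is the largest value of $1/\rho(H)$ on the list. By lemma 4.1(a) below, its mean has the same order. ∎

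Thus an invariant family is sharply concentrated in each of these cases:

- $\mu_n=n^{-\beta+o(1)}$ with $q\beta$ irrational;
- $\mu_n=\Theta(n^{-\beta}\log^\gamma n)$ with $\gamma\ne0$;
- $\mu_n\ge n^{-o(1)}$.

The last case is in the spirit of Friedgut and Kalai [9], and is the one used below.

### 3.2 Minimum copy of a given spanning tree

**Theorem 3.2.** *Let $q=1$, and let $H$ be any tree on $n\ge2$ vertices, with degrees $d_v$. The least weight of a copy of $H$ in $K_n$ satisfies*
$$\frac cn\sum_vd_v^2\le\mathbb EM(H)\le\frac Cn\sum_vd_v^2 .$$
*It is sharply concentrated along any sequence of trees with $n\to\infty$.*

With constant prices, the same argument gives only a bound of the order of the maximum degree.

*Proof.* Root $H$, give each edge from a vertex $v$ to one of its children the price $2e^2d_v/n$, and embed $H$ by a uniformly random bijection. We check that this priced set is spread.

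We may assume that $G$ in definition 2.5 is a forest, with $b$ non-trivial components and $v=|G|+b\le2|G|$ non-isolated vertices. We count the possible preimages of these vertices. There are at most $2^{|G|}$ ways to orient $G$ from parents to children, and $n^b$ ways to choose the preimages of the top vertices. A vertex entered by the edge $i$ then has at most $nx_i/(2e^2)$ possible preimages. This leaves at most $n^ve^{-2|G|}\prod x_i$ choices, each of probability $(n-v)!/n!\le(e/n)^v$. The priced set is therefore spread, and theorem 2.6 gives the upper bound.

For the lower bound, let $S_y(d)$ be the sum of the $d$ smallest weights at the vertex $y$ of $K_n$. We have $\mathbb P(S_y(d)\le x)\le\binom ndx^d/d!$, which is at most $e^{-d}$ for $x=e^{-3}d^2/n$. So $\max_d\big(e^{-3}d^2/n-S_y(d)\big)_+$ has mean at most $1/n$. Summing over the vertices of the optimal copy gives
$$2\,\mathbb EM(H)\ge\frac{e^{-3}}{n}\sum_vd_v^2-1 .$$
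Also $2\,\mathbb EM(H)\ge\sum_y\mathbb ES_y(1)\ge1$. Adding the two inequalities gives the lower bound, and corollary 3.1 gives concentration. ∎

### 3.3 Minimum spanning $d$-sphere

Give the $(d+1)$-subsets of $[n]$ uniform weights, and let $\mathcal F_n$ consist of the facet sets of triangulated $d$-spheres using all $n$ vertices. Georgakopoulos, Haslegrave and Larsson Danielsson [12] proved sharp concentration for $d=2,3$, and for larger $d$ under a hypothesis on the number of triangulations. No hypothesis is needed.

**Corollary 3.3.** *The weight of the minimum spanning $d$-sphere is sharply concentrated for every fixed $d\ge2$.*

*Proof.* Call two $(d+1)$-sets adjacent if they share $d$ vertices. This graph has degrees at most $(d+1)n$, and a spanning sphere contains a connected set of $f=\lceil n/(d+1)\rceil$ facets. There are at most $n^{d+1}(e(d+1)n)^f$ connected $f$-sets, and each has weight at most $x$ with probability at most $(ex/f)^f$. So $\mathbb P(M\le x)\to0$ for some $x=x(d)>0$, and corollary 3.1 applies. ∎

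## 4 Proofs

We use the *red-green split* of Walkup [20] and [16]. For $0<s<1$, write
$$T_i=\min\big(R_i/s,\ T_i'/(1-s)\big), \tag{3}$$
where the red variables $R_i$ and the green variables $T'_i$ are independent standard exponentials. We state three lemmas, deduce the theorems, and then prove the lemmas. Parts (a) and (c) of the first are essentially in [16].

**Lemma 4.1.** *Let $\mathcal G$ be a non-empty family, $x>0$ and $0<r,s<1$.*

*(a) If $\mathbb P(M(\mathcal G)\le x)\ge\varepsilon>0$, then $\mathbb E[M(\mathcal G)^2]\le C(q,\varepsilon)x^2$. In particular $\mathbb EM^2\le C(\mathbb EM)^2$.*

*(b) If all members of $\mathcal G$ have size at most $K$, then $\mathbb P(M(\mathcal G)\le rx)\ge r^{qK}\,\mathbb P(M(\mathcal G)\le x)$.*

*(c) If all members of $\mathcal G$ are $(\lambda,\delta)$-patchable for $\mathcal F$, then*
$$\mathbb P\big(M\le s^{-1/q}x+(1-s)^{-1/q}\lambda\big)\ge(1-\delta)\,\mathbb P(M(\mathcal G)\le x).$$

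*(d) For all $K$ and $\delta$, $\ \mathbb P\big(M>(1-s)^{-1/q}M_{K,\delta}\big)\le\delta s^{-K}$.*

For the second lemma, fix $\sigma\in(0,\infty]$ with $\omega:=\varphi(\sigma)<\infty$. (In the uniform case $\varphi(\infty)=1$.) For $y,t\in(0,\infty)^S$ put
$$x_i(y,t)=\begin{cases}\varphi(y_i)&\text{if }y_i\le\sigma,\\ \varphi(\sigma+t_i)&\text{if }y_i>\sigma,\end{cases}$$
and let $M(y,t)$ be the optimum for these weights. Let $D,D',T$ be independent vectors of independent standard exponentials. By lack of memory, $x(D,T)$ has the law of $X$.

**Lemma 4.2.** $\ \mathbb E\big[(M(D,T)-M(D',T))^2\big]\le C\omega^\theta\,\mathbb EM^{2-\theta}$.

The third lemma is the main one. Let $\psi_\tau(x)=\min(x,\sqrt{\tau x})$. This function discounts prices above $\tau$.

**Lemma 4.3.** *There is a $C_0=C_0(q)\ge1$ with the following property. Let $(A,w)$ be a spread priced set and $\tau,L>0$. Let $\mathcal E$ be an event of probability $\pi>0$ on which $\sum_{i\in A}\psi_\tau(w_i)\le L$. Let $\mathcal A$ be the family of values of $A$ on $\mathcal E$, and put $L'=L+\tau\log(e/\pi)$. Then there is a deterministic set $G$ such that:*

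*(a) $|G|\le C_0L'/\tau$ and $\mathbb P(\mathcal E\cap\{G\subseteq A\})\ge\pi\tau^{q|G|}/C_0$;*

*(b) for every $u\ge1$, with probability at least $1-e^{-u}$ over the weights $X$, some $A'\in\mathcal A$ contains $G$ and has $X_{A'\setminus G}\le C_0(L'+\tau u^{1/\theta})$.*

### 4.1 Proofs of the theorems

**Proof of theorem 2.3.** Here constants may depend on $q$ and $\varepsilon$. We find a bounded $K$ such that, with $\delta=\exp(-K^\theta/\varepsilon)$,
$$\mathbb P\big(M_{K,\delta}>(1+6\varepsilon)M\big)\le6\varepsilon. \tag{4}$$
Applying this with $\varepsilon/6$ proves the theorem, because $\lambda_\delta$ is non-increasing in $\delta$.

*Choice of scales.* Let $m$ satisfy $\mathbb P(M\le m)=\varepsilon$. By lemma 4.1(a), $\mathbb EM^2\le Cm^2$, so there is a constant $\Lambda\ge2$ with $\mathbb P(M>(\Lambda-1)m)\le\varepsilon$. Put $\pi_0=\varepsilon^2/(2\Lambda)$, and let $\alpha>0$ be a small constant, to be fixed in claim 1.

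Start with $\gamma_1=\alpha/\log(e/\pi_0)$. Given $\gamma_k$, put $K_k=\lceil2C_0\alpha/\gamma_k\rceil$, and choose $\gamma_{k+1}\le\gamma_k/4$ sufficiently small in terms of $q$, $\varepsilon$ and $K_k$. This sequence does not depend on $\mathcal F$. With $F^*$ the optimal set, let
$$Z_k=\sum_{i\in F^*:\ X_i>\gamma_{k+1}m}\psi_{\gamma_km}(X_i).$$
An element of weight $x$ contributes at most $x+\sum_{k:\gamma_km<x}\sqrt{\gamma_kmx}\le3x$ to $\sum_kZ_k$. So $\sum_k\mathbb EZ_k\le Cm$, and some $k\le C/\alpha$ has $\mathbb EZ_k\le\varepsilon\alpha m/3$. Fix this $k$, and put
$$K=K_k,\qquad \tau=\gamma_km,\qquad \sigma=\sup\{t:\varphi(t)\le\gamma_{k+1}m\}.$$
Then $K$ is bounded in terms of $q$ and $\varepsilon$, and $\omega=\varphi(\sigma)\le\gamma_{k+1}m$.

*Freezing.* Realise the weights as $X=x(D,T)$. Put $Y_i=\varphi(T_i)$ and $X_i^+=\varphi(\sigma+T_i)$. By (1),
$$\max(X_i,Y_i,\omega)\le X_i^+\le2^{1/q}(\omega+Y_i). \tag{5}$$
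For a fixed vector $y$, let $\hat M=M(y,T)$, and let $Z$ be the value of $Z_k$ for the weights $x(y,T)$. By lemma 4.2 and Markov's inequality, we can choose $y$ so that
$$\eta:=\mathbb P(|M-\hat M|>\varepsilon m)\le C\gamma_{k+1}^\theta,\qquad \mathbb P(Z>\alpha m)\le\varepsilon. \tag{6}$$

For $B\subseteq S$, let $a(B)\in[0,\infty]$ be the least value of $\sum_{i\in P}\varphi(y_i)$ over $B$-patches $P\subseteq\{i:y_i\le\sigma\}$. Let $A$ consist of those $i$ in the optimal set for $x(y,T)$ that have $y_i>\sigma$. Then
$$\hat M=X_A^++a(A)=\min_B\big(X_B^++a(B)\big),\qquad Z=\sum_{i\in A}\psi_\tau(X_i^+)\ge\omega|A|. \tag{7}$$
The frozen cost of patching $G$ is
$$Q_G(t)=\min_{B\supseteq G}\Big(\sum_{i\in B\setminus G}\varphi(\sigma+t_i)+a(B)\Big),$$
and $\hat M\le X_G^++Q_G(T)$. Let $\hat\lambda(G)$ be the least $\lambda$ with $\mathbb P(Q_G(T)>\lambda)\le\delta/2$.

**Claim 1.** *With probability at least $1-\varepsilon$, if $\hat M\le\Lambda m$ and $Z\le\alpha m$, then some $G$ with $|G|\le K$ satisfies*
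$$X_G^++\hat\lambda(G)\le\hat M+2\varepsilon m. \tag{8}$$

*Proof.* Suppose the exceptional event has probability more than $\varepsilon$. On it, $0\le a(A)\le\Lambda m$. So it contains an event $\mathcal E$ of probability at least $\pi_0$ on which $b\le a(A)\le b+\varepsilon m$, for some fixed $b$.

The priced set $(A,Y)$ is spread. By (5) and (7), lemma 4.3 applies with $L=\alpha m$, and $L'\le2\alpha m$. The resulting set $G$ has size at most $K$.

Take $u=\log(2/\delta)\le2K^\theta/\varepsilon$. Since $\tau K\le(2C_0+1)\alpha m$, we have $\tau u^{1/\theta}\le C\alpha m$. So with probability at least $1-\delta/2$, some $A'\in\mathcal A$ containing $G$ has $Y_{A'\setminus G}\le C\alpha m$. Every $A'\in\mathcal A$ has $\omega|A'|\le\alpha m$ by (7), so (5) gives $X^+_{A'\setminus G}\le C\alpha m$. This constant does not depend on $\alpha$, and we fix $\alpha$ so that $C\alpha\le\varepsilon$.

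It follows that $\hat\lambda(G)\le b+2\varepsilon m$. By lemma 4.3(a), some outcome in $\mathcal E$ has $G\subseteq A$. At this outcome (7) implies (8), a contradiction. ∎

Call $G$ *deceptive* if $|G|\le K$, $\hat\lambda(G)\le2\Lambda m$ and $\lambda_\delta(G)>\hat\lambda(G)+3\varepsilon m$. This property is deterministic.

**Claim 2.** *With probability at least $1-\varepsilon$, no deceptive $G$ has $Y_G\le2\Lambda m$.*

*Proof.* Suppose not. Choose constants $s$ and then $r$ in $(0,1)$ with
$$2\Lambda\big((1-s)^{-1/q}-1\big)\le\varepsilon,\qquad 2\Lambda r\,(2/s)^{1/q}\le\varepsilon/2,$$
and split $T$ as in (3). Order the deceptive sets. Let $\mathcal E_G$ be the event that $G$ is the first one with $\sum_{i\in G}\varphi(R_i)\le2r\Lambda m$. By lemma 4.1(b), these disjoint events have total probability at least $\varepsilon r^{qK}$.

On $\mathcal E_G$, (5) gives $X_G^+\le2^{1/q}K\omega+\varepsilon m/2\le\varepsilon m$, provided $\gamma_{k+1}$ is small. Also $Q_G(T)\le(1-s)^{-1/q}Q_G(T')$ by (1), and $T'$ is independent of $\mathcal E_G$. Hence
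$$\mathbb P\big(\hat M>\hat\lambda(G)+2\varepsilon m\mid\mathcal E_G\big)\le\delta/2 .$$

Both $\operatorname{Patch}(G)$ and the indicator of $\mathcal E_G$ are non-decreasing in $(R_i)_{i\notin G}$, and they are conditionally independent given these variables. By Harris's inequality [4] and the definition of a deceptive set,
$$\mathbb P\big(\operatorname{Patch}(G)>\hat\lambda(G)+3\varepsilon m\mid\mathcal E_G\big)\ge\delta .$$
Since $M\ge\operatorname{Patch}(G)$, the last two displays give $\eta\ge\varepsilon r^{qK}\delta/2$. This contradicts (6) when $\gamma_{k+1}$ is small enough in terms of $q$, $\varepsilon$ and $K$. ∎

We may also assume $\eta\le\varepsilon$. Then, with probability at least $1-6\varepsilon$, the conclusions of both claims hold and
$$m<M\le(\Lambda-1)m,\qquad |M-\hat M|\le\varepsilon m,\qquad Z\le\alpha m .$$
In that case take $G$ from claim 1. The right side of (8) is at most $2\Lambda m$, so claim 2 gives $\lambda_\delta(G)\le\hat\lambda(G)+3\varepsilon m$. Therefore
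$$M_{K,\delta}\le X_G^++\hat\lambda(G)+3\varepsilon m\le M+6\varepsilon m\le(1+6\varepsilon)M,$$
which proves (4). ∎

**Proof of theorem 2.2.** Here $\theta=1$. Take $K$ from theorem 2.3, and apply lemma 4.1(d) with $s=\varepsilon/2$. We have $(1-s)^{-1/q}\le1+\varepsilon$ and $\delta s^{-K}=(2e^{-1/\varepsilon}/\varepsilon)^K\le\varepsilon$. ∎

**Proof of theorem 2.4.** We omit the index $n$. Assume statement 2, so that $\mathbb P(M(\mathcal G)\le2\mu/c)\ge1/2$. Choose $s$ with $(1-s)^{-1/q}(1-c)\le1-c/2$, and then $r$ with $2rs^{-1/q}/c\le c/4$. Lemma 4.1(b) and (c) give $\mathbb P(M\le(1-c/4)\mu)\ge r^{qK}/4$, which implies statement 1.

Now assume statement 1. Along a subsequence, $\mathbb E(M-\mu)_+=\mathbb E(\mu-M)_+$ is at least a constant times $\mu$. Since $\mathbb EM^2\le C\mu^2$, there is a constant $b\in(0,1/4)$ with
$$\mathbb P(M\le(1-4b)\mu)\ge b,\qquad\mathbb P(M>\mu)\ge b .$$
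Apply theorem 2.3 with $\varepsilon=b/4$, and note that $\delta\le b/4$. Let $\mathcal G$ consist of all $G$ with $|G|\le K$ and $\lambda_\delta(G)\le(1-2b)\mu$. This family has all the symmetries of $\mathcal F$.

With probability at least $b/2$ we have $M_{K,\delta}\le(1-2b)\mu$, and then $M(\mathcal G)\le\mu$. So $\mathbb EM(\mathcal G)=O(\mu)$ by lemma 4.1(a).

Finally, choose $s$ with $(1-s)^{-1/q}(1-2b)\le1-b$, and put $x=s^{1/q}b\mu$. Lemma 4.1(c) gives
$$1-b\ge\mathbb P(M\le\mu)\ge\mathbb P(M(\mathcal G)\le x)-\delta .$$
Thus $\mathbb P(M(\mathcal G)>x)\ge b/2$, and $\mathbb EM(\mathcal G)=\Omega(\mu)$. ∎

**Proof of theorem 2.6.** The optimal set, priced by its weights, gives the first inequality.

For the second, let $(A,w)$ be spread with $A\in\mathcal F$ and $L:=2\mathbb Ew(A)<\infty$. Apply lemma 4.3 with $\mathcal E=\{w(A)\le L\}$ and $\tau=(4C_0)^{1/q}L$. We have $\pi\ge1/2$, so the spread condition and part (a) give
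$$L^{q|G|}\ge\mathbb P(\mathcal E\cap\{G\subseteq A\})\ge(4C_0)^{|G|}L^{q|G|}/(2C_0).$$
Hence $G=\emptyset$. Part (b) now gives $\mathbb P(M>CLu^{1/\theta})\le e^{-u}$ for all $u\ge1$, so $\mathbb EM\le CL$. ∎

### 4.2 Splitting and freezing

**Proof of lemma 4.1.** (a) Write $T_i=k\min_{j\le k}T_i^{(j)}$ with independent copies $T^{(j)}$. By (1), $\mathbb P(M(\mathcal G)>k^{1/q}x)\le(1-\varepsilon)^k$ for all $k$, which bounds the second moment. For the last assertion take $x=2\mathbb EM$.

(b) Independently replace each $X_i$ by $rX_i$ with probability $r^q$, and by $\infty$ otherwise. By (2), the new weights stochastically dominate the old ones. The old optimal set keeps finite weights with probability at least $r^{qK}$.

(c) Use (3). Choose the cheapest $G\in\mathcal G$ for the weights $\varphi(R_i)$, patch it using the independent weights $\varphi(T_i')$, and apply (1).

(d) Let $M^{\rm red}$ be $M_{K,\delta}$ computed with $\varphi(R_i/s)$ in place of $X_i$ and with the same numbers $\lambda_\delta(G)$. Patching its minimiser with the green weights shows that
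$$\mathbb P\big(M>(1-s)^{-1/q}M^{\rm red}\big)\le\delta .$$
Given $T$, the minima in (3) are attained by the red variables independently, each with probability $s$. So with conditional probability at least $s^K$ this happens throughout the minimiser of $M_{K,\delta}$, and then $M^{\rm red}=M_{K,\delta}$. ∎

**Proof of lemma 4.2.** Let $X=x(D,T)$ and $X'=x(D',T)$. Let $I_i$ be the positive part of the change in $M$ when $X_i$ is replaced by $X_i'$. By the Efron–Stein inequality [4], applied conditionally on $T$, the left side of the lemma is at most $2\sum_i\mathbb EI_i^2$.

Condition on all coordinates other than $i$. As a function of $X_i$, the optimum is a constant plus $\min(X_i,\Delta)$ for some $\Delta\in[0,\infty]$, and $i$ lies in the optimal set $F^*$ whenever $X_i<\Delta$. Put $z=\min(\Delta,1)$.

We have $I_i\le\min(X_i',\Delta)\mathbf 1\{X_i<\Delta\}$, so $\mathbb EI_i^2\le Cz^{q+2}$. We also have $I_i\le\min(\varphi(\sigma+T_i),\Delta)\mathbf 1\{D_i\le\sigma\}$, which gives $\mathbb EI_i^2\le C\omega^qz^2$ when $\omega<z$. In either case
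$$\mathbb EI_i^2\le C\omega^\theta z^{q+2-\theta}\le C\omega^\theta\,\mathbb E\big[X_i^{2-\theta}\mathbf 1\{X_i<\Delta\}\big].$$
The last step uses that $X_i^q$ has density at least $1/e$ on $(0,1)$. Now remove the conditioning and sum over $i$, using $\sum_{i\in F^*}X_i^{2-\theta}\le M^{2-\theta}$. ∎

### 4.3 The spread argument

We first treat a single scale. The following claim is the halving argument of [3, 7], run with the minimal fragments of Park and Pham [18]. We repeat failed rounds in order to obtain a tail bound.

**Claim 3.** *Let $\zeta$ be a $p$-spread random set with $|\zeta|\le\ell$, let $u\ge1$, and put $\kappa=128e^6$. With probability at least $1-e^{-u}$ over independent standard exponentials $T_i$, there are a set $F$ in the support of $\zeta$ and integers $a_i\ge1$, $b_i\ge0$ $(i\in F)$ such that*
$$T_i\le\kappa p\,(a_i+b_i),\qquad \sum_{i\in F}b_i\le u,\qquad |\{i:a_i=k+1\}|\le2^{-k}\ell\quad(k\ge0).$$

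*Proof.* Let $T_i$ be the first point of a Poisson process of rate 1. Let $W_r$ be the set of $i$ whose process has a point in $((r-1)\kappa p,r\kappa p]$. The sets $W_r$ are i.i.d.

There is one phase for each $k\ge0$ with $\ell_k:=\lfloor2^{-k}\ell\rfloor\ge1$. Phase $k$ starts with the law of a $2p$-spread set $\zeta_k$ of size at most $\ell_k$, where $\zeta_0=\zeta$. Let $W$ be the next unused $W_r$. A *fragment* is an inclusion-minimal set of the form $F\setminus W$ with $F$ in the support of $\zeta_k$. Let $\Sigma$ be the sum of $(2p)^{|U|}$ over fragments $U$ with $|U|>\ell_k/2$.

For each set $V$ containing a member of the support, fix such a member $F_V$. If $U$ is a fragment and $V=W\cup U$, then $F_V\setminus W\subseteq U$, so $U\subseteq F_V$ by minimality. Thus each $V$ arises from at most $2^{\ell_k}$ pairs $(W,U)$. Since $\mathbb P(W=V\setminus U)\le(\kappa p)^{-|U|}\mathbb P(W=V)$, we obtain
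$$\mathbb E\Sigma\le2^{\ell_k}(2/\kappa)^{\ell_k/2},\qquad\text{and so}\qquad\mathbb P(\Sigma>4^{-\ell_k})\le e^{-3\ell_k}.$$

Try new sets $W_r$ until $\Sigma\le4^{-\ell_k}$, and let $N_k$ be the number of failures. For the successful $W$, the set $\zeta_k$ always contains a fragment. It contains one of size more than $\ell_k/2$ with probability at most $4^{-\ell_k}$. Condition on this not happening, and let $\zeta_{k+1}$ be a fragment inside $\zeta_k$. The $\ell_k$ are distinct and $\prod_{l\ge1}(1-4^{-l})\ge2/3$, so $\mathbb P(B\subseteq\zeta_{k+1})\le\frac32p^{|B|}$ for all $B$. Hence $\zeta_{k+1}$ is $2p$-spread.

After the last phase the set is empty. Working backwards, we find sets $F_k$ in the supports of the $\zeta_k$ such that $F_{k+1}$ is $F_k$ minus the successful set of phase $k$. Take $F=F_0$. For $i\in F_k\setminus F_{k+1}$, put $a_i=k+1$ and $b_i=N_0+\dots+N_k$.

The first and third conditions hold, and $\sum_ib_i\le\sum_kN_k\ell_k$. Given the earlier phases, $\mathbb Ee^{2N_k\ell_k}\le(1-e^{-\ell_k})^{-1}$. The product of these bounds is less than $e$. So $\sum_kN_k\ell_k>u$ with probability at most $e^{1-2u}\le e^{-u}$. ∎

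**Proof of lemma 4.3.** We build a tree of sets whose increments become more spread with depth, and then buy one increment at each level. The tree comes from iterating the peeling procedure of Kupavskii and Zakharov [15].

*Scales.* For $j\ge0$ put $\tau_j=16^{-j/q}\tau$ and $p_j=\tau_j^q$. Let $f(z)=\min(z^2,\sqrt z)$ and $h(z)=e^{1-C_1f(z)}$, where $C_1$ is so large that $\int_0^\infty h(z)qz^{q-1}\,dz\le1$. The decreasing function $h$ is a positive mixture of indicators of intervals $[0,z]$. So the spread condition gives, for every $G$,
$$\mathbb E\Big[\mathbf 1\{G\subseteq A\}\prod_{i\in G}h(w_i/\tau_j)\Big]\le p_j^{|G|}. \tag{9}$$

Let $n_j$ be the least positive multiple of $2^{-j}L/\tau_j$ that is at least $C_1\sum_{i\in A}f(w_i/\tau_j)$. Summing geometric series gives $\sum_j\tau_jf(x/\tau_j)\le C\psi_\tau(x)$. Hence, on $\mathcal E$,
$$\sum_j\tau_jn_j\le C_2L. \tag{10}$$
In particular, $n_j$ takes at most $C_22^j$ values on $\mathcal E$. Put $\beta_0=\pi/(2C_2^2)$ and $\beta_{j+1}=\beta_j/(C_22^{j+3})$, so that $\log(1/\beta_j)\le\log(1/\pi)+C(j+1)^2$.

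*The tree.* A *node at level $j$* is a pair $(G,\mathcal D)$ of a set and an event $\mathcal D\subseteq\mathcal E$ such that:

- (N1) on $\mathcal D$, we have $G\subseteq A$ and $n_0,\dots,n_{j+1}$ are constant;
- (N2) $\mathbb P(\mathcal D)\ge\beta_jp_j^{|G|}$;
- (N3) conditionally on $\mathcal D$, the set $A\setminus G$ is $p_j$-spread.

On $\mathcal D$ the product in (9) is at least $e^{|G|-n_j}$. With (N2), this gives
$$|G|\le n_j+\log(1/\beta_j). \tag{11}$$

To find a root, choose $\mathcal R\subseteq\mathcal E$ of probability at least $\beta_0$ on which $n_0$ and $n_1$ are constant. Let $G$ maximise $\mathbb P(\mathcal R\cap\{G\subseteq A\})/p_0^{|G|}$, and put $\mathcal D=\mathcal R\cap\{G\subseteq A\}$. Comparison with the empty set gives (N2), and comparison with supersets of $G$ gives (N3). This is the set $G$ of the lemma. Part (a) follows from (N2), (10) and (11).

The children of a node $(G',\mathcal D)$ at level $j$ are found in the same way. As long as at least half of the probability of $\mathcal D$ remains, do the following.

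1. Choose a part $\mathcal R$ of the remainder on which $n_{j+2}$ is constant, with $\mathbb P(\mathcal R)\ge\mathbb P(\mathcal D)/(C_22^{j+3})$.
2. Choose $B$ disjoint from $G'$ maximising $\mathbb P(\mathcal R\cap\{B\subseteq A\})/p_{j+1}^{|B|}$.
3. Declare $(G'\cup B,\ \mathcal R\cap\{B\subseteq A\})$ a child, and remove its event from the remainder.

Each child is a node at level $j+1$. By (N2), the process stops after finitely many steps.

The events of the children are disjoint and cover at least half of $\mathcal D$. Choose a child with probability proportional to that of its event. By (N3), its increment $B$ is $2p_j$-spread. By (11), $|B|\le\ell_j:=n_{j+1}+\log(1/\beta_{j+1})$, and this number is determined by the parent.

Stop at a level $J\ge1$ with $|S|p_J<1$. At a node $(G',\mathcal D)$ of this level, (N3) shows that $A=G'$ somewhere on $\mathcal D$, so $G'\in\mathcal A$. Evaluating (10) at an outcome in $\mathcal D$ shows that, along the branch to this node,
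$$\sum_{j<J}\tau_j\ell_j\le CL'. \tag{12}$$

*Independent weights for the levels.* Let
$$g_j(t)=\max\big\{p_j,\ \min(16t^2/p_j,\ 4^{j+1}t)\big\}.$$
If $g_j(t)\le z$, then $p_j\le z$ and $t\le\frac14(\sqrt{p_jz}+4^{-j}z)$. Summed over the $j$ with $p_j\le z$, these bounds total at most $z$. So independent standard exponentials $T_i^{(j)}$ satisfy $\mathbb P(\min_{j<J}g_j(T_i^{(j)})>z)\ge e^{-z}$. By (1), we can therefore couple them to the weights so that
$$X_i^q\le g_j\big(T_i^{(j)}\big)\qquad\text{for all }i\in S,\ j<J .$$

*Buying a branch.* Walk down from the root. At level $j$, choose a child by applying claim 3 to the increment, with the variables $T^{(j)}$ and the parameters $2p_j$, $\ell_j$ and $u+j+1$. The current node is independent of $T^{(j)}$. So all steps succeed with probability at least $1-\sum_je^{-u-j-1}\ge1-e^{-u}$.

Consider an element $i$ added at level $j$. If $b_i\le a_i$, the quadratic term in $g_j$ gives $X_i\le C\tau_ja_i^{2/q}$. Otherwise $b_i\ge1$, and the linear term gives $X_i\le C4^{-j/q}\tau b_i^{1/\theta}$. The increment therefore has weight at most
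$$C\tau_j\ell_j\sum_{k\ge0}2^{-k}(k+1)^{2/q}+C4^{-j/q}\tau(u+j+1)^{1/\theta}.$$
Summing over $j$ and using (12) proves part (b). ∎

## 5 Limits of the structure theorem

Our proof gives a tower-type bound on $K_0$, and we do not know its true growth. The next example shows that it is at least exponential when $q=1$, and that theorem 2.2 needs its restriction on $q$.

**Proposition 5.1.** *Let $X_i^q$ be exponential. For $q=1$, theorem 2.2 requires $K_0\ge\lfloor e^{1/(8\varepsilon)-1}\rfloor$. For every $q<1$, its conclusion is false for all sufficiently small $\varepsilon$.*

*Proof.* Take disjoint blocks of sizes $1,2,\dots,J$, and let $\mathcal F$ consist of the sets with one element in each block. Then $\mathbb EM=\Gamma(1+1/q)\sum_{k\le J}k^{-1/q}$.

If $1\le K<J$, every set of size at most $K$ misses one of the first $K+1$ blocks. So, for $\delta=e^{-K/\varepsilon}$,
$$M_{K,\delta}\ge\Big(\frac{\log(1/\delta)}{K+1}\Big)^{1/q}\ge(2\varepsilon)^{-1/q}.$$
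If $\mathbb EM\le\frac14(2\varepsilon)^{-1/q}$, then $M_{K,\delta}\ge2M$ with probability at least $1/2$, and no $K<J$ works. For $q=1$ this condition holds whenever $1+\log J\le1/(8\varepsilon)$. For $q<1$ the series converges, so it holds for every $J$ once $\varepsilon$ is small. ∎

A similar example shows the difference from the Boolean setting. Take $J$ disjoint blocks such that a $p$-random set misses the $k$th with probability about $(k+1)^{-2}$, and ask that every block be hit. This property has bounded total influence, and its probability is bounded away from 0 and 1. After any $K<J$ elements are planted, it still fails with probability $\Omega(K^{-2})$.
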